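# Lanes and stop-and-go waves in a mean field model of fast exit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the fast exit problem of Burger, Di Francesco, Markowich and Wolfram with the Hughes mobility $\rho(1-\rho)^2$. The room is a straight corridor with absorbing doors at both ends. The initial density $0<\rho_0<1$ is of class $C^2$ and constant across the corridor. We prove that the minimal cost converges to that of a convexified problem as the noise $\sigma$ vanishes. If $\rho_0\le 1/2$, the difference is $O(\sigma^2|\log\sigma|)$. If $\rho_0>1/2$ everywhere, or somewhere and the horizon is long, it has the exact order $(\sigma^2|\log\sigma|)^{2/3}$ in one dimension and $\sigma^{4/3}$ in two. In these cases the moving dense part of an optimal crowd splits into standing jams and walkers at density $1/2$. They form backward travelling waves in one dimension and lanes in two. In particular, for small $\sigma$ the two-dimensional minimizers break the symmetry of the data and are not unique.

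## 1. Introduction

Lanes and stop-and-go waves are the best known forms of self-organization in dense crowds. It is natural to ask whether the wish to leave quickly and with little effort is enough to produce them. Four lines of work bear on this question.

1. *Models with prescribed interaction rules.* Lanes arise from side-stepping in counterflow [6], and are seen numerically in nonlocal conservation laws [8].
2. *Optimal control and games.* Burger et al. [5] proposed a mean field control problem for evacuation and linked it to the model of Hughes [12]. For convex problems of this kind, cf. [1, 9]. A related game is studied in [10, 11]. Its linearization has non-decaying plane waves above half the maximal density [11].
3. *Current fluctuations in lattice gases.* Similar functionals occur there, and travelling waves and phase separation can beat homogeneous profiles, cf. [2, 3].
4. *Microstructure.* Branching patterns and scaling laws are known for martensites [13], superconductors [7] and transport networks [4].

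The problem that [5] associates with the Hughes model is, up to a factor $1/2$,
$$
\int_0^T\!\!\int_\Omega \frac{|j|^2}{H(\rho)}+\alpha\rho\ \to\ \min,\qquad \partial_t\rho+\nabla\cdot j=\frac{\sigma^2}2\Delta\rho,\qquad H(\rho)=\rho(1-\rho)^2. \tag{1.1}
$$
As observed there, $H$ is concave only on $[0,2/3]$. The uniqueness results of [5], and its remarks on the limit $\sigma\to0$, concern concave mobilities and do not cover (1.1).

In this paper we describe the minimizers of (1.1) for small $\sigma$. We consider a straight corridor in dimension $d=1,2$ with absorbing doors, and a $C^2$ initial density $0<\rho_0<1$ that is constant across it. Let $M_\sigma$ be the minimal cost. Let $M_0$ be the minimal cost for $\sigma=0$, with $H$ replaced by its concave envelope. If $\rho_0\le1/2$, then $|M_\sigma-M_0|\le C\sigma^2|\log\sigma|$. If $\min\rho_0>1/2$, or if $\max\rho_0>1/2$ and $T$ is large, then
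$$
M_\sigma-M_0\asymp(\sigma^2|\log\sigma|)^{2/3}\quad(d=1),\qquad\qquad M_\sigma-M_0\asymp\sigma^{4/3}\quad(d=2).
$$
This is Theorem 5.3. In the same dense regime, Theorem 5.4 identifies the patterns of all minimizers at the length scale $(M_\sigma-M_0)^{1/2}$. They are stop-and-go waves for $d=1$ and lanes for $d=2$. To our knowledge these are the first scaling laws, and the first proof of lane formation, for a mean field control model of a crowd.

The mechanism is the following. A pattern of size $\ell$ costs $\ell^2$ in additional motion and has interface area $1/\ell$. A jam front at rest costs $\sigma^2$ per unit area. Since $H$ has a double zero at $\rho=1$, a moving front costs $\sigma^2|\log\sigma|$. Fronts must move in one dimension, whereas in two dimensions they can lie along the flow.

The exponent $2/3$ and the refinement by period doubling go back to Kohn and Müller [13]. An additional difficulty here is that the macroscopic state is not explicit. It solves a degenerate free boundary problem, whose structure we have to determine first.

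Section 2 introduces the model, and Section 3 analyzes its convexification. Waves and lanes are constructed in Section 4. Section 5 contains the lower bounds and the main theorems.

## 2. Mathematical Modeling

### 2.1. Fast Exit from a Corridor

Let $\Omega=(-1,1)$ if $d=1$ and $\Omega=(-1,1)\times(0,1)$ if $d=2$. The doors are at $x=\pm1$ and the walls at $y=0,1$. We fix $\alpha,T>0$ and write
$$Q=(0,T)\times\Omega,\qquad \varepsilon=\sigma^2/2,\qquad\Lambda=|\log\varepsilon|.$$
We work with the total flux $m=j-\varepsilon\nabla\rho$.

**Definition 2.1.** A *flow* is a pair $z=(\rho,m)$ with $0\le\rho\le1$ and $m\in L^2$ that solves $\partial_t\rho+\nabla\cdot m=0$ weakly, with no flux through the walls. It is *admissible* if $\rho(0)=\rho_0$. We let $M_\sigma$ be the minimum of
$$I_\sigma(z)=\int_Q\frac{|m+\varepsilon\nabla\rho|^2}{H(\rho)}+\alpha\rho$$
over admissible flows with $\rho\in L^2(0,T;H^1(\Omega))$ and $\rho=0$ on the doors.

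Here $0/0=0$, and any other quotient with zero denominator is $+\infty$. The door condition is the case $\beta=\infty$ of the Robin condition in [5]. Minimizers exist by the argument of [5]: a minimizing sequence has $j$ bounded in $L^2$, so $\rho$ is compact by the Aubin–Lions lemma, and the integrand is lower semicontinuous and convex in $j$.

### 2.2. Convexification and the Motion of Vacancies

Put $h=1-\rho$ and $\rho_*=\min(\rho,1/2)$. The concave envelope of $H$ on $[0,1]$ is the $C^{1,1}$ function
$$\hat H(\rho)=h\rho_*(1-\rho_*)=H(\rho)+h(\rho-\tfrac12)_+^2 .$$
We define
$$K(z)=\frac{|m|^2}{\hat H(\rho)},\qquad\hat I(z)=\int_QK(z)+\alpha\rho,\qquad M_0=\min\{\hat I(z):z\text{ admissible}\}.$$
The minimum exists because $K$ is convex and lower semicontinuous. We also use
$$p=m/\hat H(\rho),\qquad v=-m/h=-p\rho_*(1-\rho_*),$$
both set to zero if $\rho\in\{0,1\}$. Thus $v$ is the velocity of the *vacancies*, whose density is $h$.

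Let $B(z_1|z)=K(z_1)-K(z)-DK(z)(z_1-z)$. A computation gives
$$B(z_1|z)=\hat H(\rho_1)|p_1-p|^2+|p|^2\big[\hat H(\rho)+\hat H'(\rho)(\rho_1-\rho)-\hat H(\rho_1)\big].$$
The bracket is bounded. It is at least $\frac12|\rho_{1*}-\rho_*|^2$, since $H''\le-1$ on $[0,1/2]$. Therefore
$$|m_1+h_1v|^2+|v|^2|\rho_{1*}-\rho_*|^2+|m_1-m-p\hat H'(\rho)(\rho_1-\rho)|^2\le CB(z_1|z). \tag{2.1}$$
We only apply this when $z$ is an average of states $z_1$. If $\rho\in\{0,1\}$, these states coincide with $z$ and we set $B=0$.

We always assume

**(A1)** $\rho_0=\rho_0(x)\in C^2([-1,1])$ and $0<\rho_0<1$ on $[-1,1]$.

Averaging in $y$ then shows that $M_0$ is the same for $d=1$ and $d=2$. Patterns occur when it does not pay to leave the dense groups in place:

**(A2)** $M_0<\alpha T\int_{\{\rho_0>1/2\}}\rho_0\,dx$.

**Remark 2.2.** Assumption (A2) holds for all $T$ if $\min\rho_0>1/2$, and for large $T$ if $\max\rho_0>1/2$. Indeed, the flow $(\mu(t)\rho_0,-\mu'(t)\int_0^x\rho_0)$ costs at most $\int_0^T(C\mu'^2/\mu+\alpha\mu\int\rho_0)\,dt$, with $C=C(\rho_0)$. Take $\mu=1-st$ with $s$ small in the first case, and $\mu=e^{-t}$ in the second.

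From now on the constants $c,C>0$ may depend on $\rho_0,\alpha,T$. The mean of $f$ over a set $Y$ is written $\langle f\rangle_Y$.

## 3. Analysis of the Convexified Model

In this section $d=1$, except in Lemma 3.2. A flow then has a potential $N$, continuous on $\bar Q$, with $N_x=\rho$ and $N_t=-m$.

### 3.1. Bounds and Stability

Suppose a flow satisfies $|\rho(0)-\rho_0|\le s$ with $s$ small, and let $s'$ be a large fixed multiple of $s$. Then
$$\rho'=\rho_0+(1-s')(\rho-\rho(0)),\qquad m'=(1-s')m \tag{3.1}$$
is admissible. It is a convex combination of $z$ and, with weight $s'$, a crowd at rest with density in $[c,1-c]$. Combining this with a dilation gives
$$\hat I(z)\ge M_0-Cs\quad\text{for flows on }\{|x|<1-s\}\text{ with }|\rho(0)-\rho_0|\le Cs. \tag{3.2}$$

**Proposition 3.1.** *There is a minimizer $\bar z$ of $\hat I$ with the following properties.*

*(a) $\bar\rho\le\rho^+:=\max(1/2,\max\rho_0)$.*

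*(b) $\int_0^T\int_{|x|>1-s}K(\bar z)\le Cs$. The function $\kappa(t)=\int K(\bar z)\,dx$ is bounded and tends to $0$ as $t\to T$.*

*(c) $\bar N(t,1)$ is nonincreasing and $\bar N(t,-1)$ is nondecreasing.*

*Proof.* (a) Take any minimizer, and let $\bar N(t)$ be the $L^2$ projection of $N(t)$ onto $\{N_x\le\rho^+\}$. Then $\bar N_t\in L^2$, since projections are contractions. Recall that the projection of a function onto the nondecreasing functions is the derivative of the convex envelope of its primitive, cf. [14]. We apply this to $\rho^+x-N$.

It follows that $\Psi=\int_{-1}^x(\bar N-N)$ is nonnegative and vanishes at $x=\pm1$. The two flows agree a.e. on $\{\Psi=0\}$. On each component $Y$ of $\{\Psi(t,\cdot)>0\}$ we have $\bar\rho=\rho^+\le\langle\rho\rangle_Y$, and $\bar m$ is constant in $x$. For a.e. $t$ the derivative $\Psi_t$ vanishes at all zeros of $\Psi(t,\cdot)$, because they are minima. Hence $\bar m=\langle m\rangle_Y$. As $\hat H$ decreases on $[1/2,1]$, Jensen's inequality gives $\hat I(\bar z)\le\hat I(z)$.

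(b) The first bound is (3.2), applied to the restriction of $\bar z$. If $\phi$ is an increasing diffeomorphism of $[0,T]$ with inverse $\psi$, then
$$\hat I(\bar\rho\circ\phi,\phi'\,\bar m\circ\phi)=\int_0^T\Big(\frac\kappa{\psi'}+\alpha\mu\psi'\Big)dt,\qquad\mu(t)=\int\bar\rho\,dx. \tag{3.3}$$
So $\kappa-\alpha\mu$ is constant, and $\kappa$ is continuous. Freezing the crowd at time $T-s$ shows that $\int_{T-s}^T\kappa=o(s)$.

(c) Let $n=\bar N(t_0,1)$, and replace $\bar N$ by $\min(\bar N,n)$ for $t\ge t_0$. This saves all the cost on $\{\bar N>n,\ t>t_0\}$. Thus $\nabla_{t,x}\bar N=0$ a.e. on this set, which must therefore be empty. The other door is treated in the same way. ∎

We fix this minimizer and extend it constantly in $y$ when $d=2$. Put
$$\delta(x)=1-x^2,\qquad\omega=\min(t,\delta)^{-2/3}.$$
By (b),
$$\int_Q(1+K(\bar z))\,\omega^{5/4}<\infty. \tag{3.4}$$

**Lemma 3.2.** *For $d=1,2$ every admissible flow satisfies*
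$$\int_Q|m+h\bar ve_1|^2+\bar v^2|\rho_*-\bar\rho_*|^2\le C(\hat I(z)-M_0).$$

*Proof.* Let $z_0=(z+\bar z)/2$, with vacancy velocity $v_0$. Since $\hat I(z_0)\ge M_0$, we have $\int B(z|z_0)+B(\bar z|z_0)\le\hat I(z)-M_0$. As $\bar h\ge c$, (2.1) gives $|\bar ve_1-v_0|^2\le CB(\bar z|z_0)$. The claim follows from (2.1) and the triangle inequality. ∎

### 3.2. Averaging

Let $k$ be a smooth even probability density supported in $[-1,1]$, so that $k'^2\le Ck$. For small $\ell$ and $|x|<1-\ell^2$ set $r=\ell\delta^{2/3}$ and $J=1+r'(x)\xi$. The *averaged flow* $z$ has the potential $\int\bar N(t,x+r\xi)k(\xi)\,d\xi$. Equivalently,
$$z=\int z_\xi\,Jk\,d\xi,\qquad z_\xi=\big(\bar\rho(t,x+r\xi),\ \bar m(t,x+r\xi)/J\big).$$
Note that $Jk$ is a probability density, so $\rho\le\rho^+$. The next lemma is a primal version of regularity by duality, cf. [15].

**Lemma 3.3.** *The averaged flow satisfies*
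$$\hat I(z)\le M_0+C\ell^2,\quad\int(1+K(z))\omega\le C,\quad\rho_x^2\le\frac{C\rho}{r^2},\quad\int_{\{\rho\ge1/4\}}r^2p_x^2\le C\ell^2, \tag{3.5}$$
$$\|\rho(0)-\rho_0\|_\infty\le C\ell^2,\qquad\|\rho(0)-\rho_0\|_{H^1}\le C\ell,\qquad|\rho_x(0)|\le C. \tag{3.6}$$
*Moreover $\bar v,\ \bar v\bar\rho_*\in H^1_{loc}(Q)$, and $g=|\bar v_x|+|(\bar v\bar\rho_*)_x|$ satisfies $\int_Q\delta^{4/3}g^2<\infty$.*

*Proof.* We have $r\le\ell^{1/3}\delta$ and $r'^2+r|r''|\le C\ell^2\delta^{-2/3}$. By Taylor's formula, $\rho(0)-\rho_0=O(r^2+r|r'|)$, with derivative $O(r+r'^2+r|r''|)$. This gives (3.6).

Substitute $x'=x+r\xi$. Then $K(z_\xi)J\,dx=K(\bar z(t,x'))J^{-2}dx'$ and
$$J^{-2}=1-2\xi r'(x')+O(\ell^2\delta(x')^{-2/3}).$$
Enlarge the range of $x'$ to $\{|x'|<1-\ell^2/2\}$ and integrate against $k$. The odd term drops out, so (3.4) gives
$$\hat I(z)+\int\mathcal G\le M_0+C\ell^2,\qquad\mathcal G:=\int B(z_\xi|z)Jk\,d\xi=\int K(z_\xi)Jk\,d\xi-K(z).$$
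By (3.2), $\int\mathcal G\le C\ell^2$. The second bound in (3.5) follows from Jensen's inequality and (3.4).

Regard $Jk(\xi)/r$ as a kernel in $(x,x')$. Its $x$-derivative is $O(r^{-2}\sqrt k)$ and has integral zero in $x'$. The Cauchy–Schwarz inequality gives the bound on $\rho_x$. Together with (2.1) it also gives
$$r\hat H(\rho)|p_x|=r|m_x-p\hat H'(\rho)\rho_x|\le C\mathcal G^{1/2}+C\ell\delta^{-1/3}\int|\bar m(t,x+r\xi)|k\,d\xi,$$
where the last term comes from differentiating $1/J$. This completes (3.5).

Let $f$ be $\bar v$ or $\bar v\bar\rho_*$. By (2.1), the variance of $f(t,x+r\xi)$ under $k\,d\xi$ has integral at most $C\ell^2$. Hence $f_\ell=\int f(t,x+r\xi)k\,d\xi$ satisfies $\int r^2|\partial_xf_\ell|^2\le C\ell^2$. Letting $\ell\to0$ gives the bound on $g$.

Finally take $\psi=t\pm s\chi(t)$ in (3.3), with $\chi\in C_c^\infty(0,T)$. Both costs are at least $M_0$, and their sum is $2M_0+O(s^2)$. Lemma 3.2 then bounds the time difference quotients of $f$ in $L^2$ where $\chi=1$. ∎

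### 3.3. Structure of the Dense Zone

The *dense zone* is
$$\mathcal D=\{\bar\rho>1/2,\ \bar m\ne0\}.$$
In this subsection we omit the bars in the proofs. We label the vacancies by $a=u(t,x):=x-\bar N(t,x)$, and denote by $X(t,\cdot)$ the inverse of $u(t,\cdot)$. Since $c\le u_x\le1$, the chain rule for Sobolev functions applies. It gives
$$X_t=v,\qquad\tau:=X_a=1/h,\qquad\tau_t=v_a.$$
The time derivative at fixed label is $D=\partial_t+v\partial_x$.

By Proposition 3.1(c) the interval of labels grows with time. Let $A_0$ be the initial interval and $\mathcal O=\{u\in A_0\}$. A label at distance $s$ from the complement of $A_0$ stays at distance at least $s$ from the doors. By Lemma 3.3, $\tau$ and $v$ are locally absolutely continuous in time for a.e. label. For labels in $A_0$ this holds for $\tau$ up to $t=0$.

Put $\zeta=(\tau-2)_+$, so that $\zeta>0$ means $\rho>1/2$. A *dense phase* of a label is a maximal time interval on which $\zeta>0$.

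**Proposition 3.4.** *For a.e. label, $v$ is constant and $\tau$ is affine on each dense phase. Every dense phase starts at $t=0$ or ends at $t=T$, and $v=0$ in the latter case. In particular $\mathcal D\subset\mathcal O$ up to a null set. If (A2) holds, then $|\mathcal D|>0$.*

*Proof. Step 1: vacancies move freely.* The variations $N(t,x+s\psi(t,x))$ with $\psi\in C_c^\infty(Q)$ are admissible, since $\rho\le\rho^+<1$. We may differentiate their cost because $\rho\le C\hat H(\rho)$. The result is
$$\partial_t(2\rho p)+\partial_x\big(p^2(\hat H+\rho\hat H')\big)=0.$$
Write $2\rho p=8hv+A$ and $p^2(\hat H+\rho\hat H')=8hv^2+\Pi$. Then
$$A=-v\Big(\frac2{1-\rho_*}+8(1-\rho_*)\Big)$$
is a Lipschitz function of $(v,v\rho_*)$, so $A\in H^1_{loc}$. The continuity equation gives $\Pi_x=-A_t-8hDv\in L^1_{loc}$. On $\{\rho>1/2\}$ we have $A=-8v$ and $\Pi=-4v^2$, and the derivatives agree a.e. on this set. Hence $(1-h)Dv=0$ there.

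So $X$ is affine in $t$ on dense phases. Fix an interval with rational endpoints, and differentiate this relation in $a$ on the set of labels that are dense throughout the interval. This shows that $\tau$ is affine as well.

A positive affine function cannot vanish at both ends of an interval. Thus a dense phase starts at $t=0$, starts at a door, or ends at $T$. On dense phases $K\,dx=4v^2da$. Since $\kappa(t)\to0$ as $t\to T$, almost every phase ending at $T$ has $v=0$.

*Step 2: no dense phase starts at a door.* Suppose the contrary, say at $x=1$. Then there are $t_1<t_2$ and a set $E$ of labels, of positive measure, that enter before $t_1$ and are dense from their entry until $t_2$. Their paths are the straight lines through $X(t_1,a)$ and $X(t_2,a)$.

Choose a density point $a_0\in E$ to which Step 1 applies and at which both $X(t_i,\cdot)$ have derivative $\tau(t_i,a_0)$. Let $t_0>0$ be its entry time. The function $u$ is constant on these lines, and is monotone and Lipschitz in $x$. Therefore
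$$N=N_0+o(s)\quad\text{on }\{|t-t_0|\le s,\ 1-s\le x\le1\},$$
where $N_0$ is affine and $\partial_xN_0=1-1/\tau(t_0+,a_0)\in[1/2,\rho^+]$.

Let $\psi$ be smooth with $|\psi|\le1$, equal to $1$ near the origin and to $-1$ outside the ball of radius $1/2$. For small fixed $\eta>0$ put
$$N_1=N_0-\eta s\,\psi\big((t-t_0)/s,(x-1)/s\big).$$
For small $s$ we may replace $N$ by $\min(N,N_1)$ in the box. Write $L(\nabla_{t,x}N)=K+\alpha\rho$. At $\nabla_{t,x}N_1$ we have $L_\rho=\alpha-\hat H'p^2\ge\alpha$, and $|\operatorname{div}DL(\nabla_{t,x} N_1)|\le C\eta/s$. Minimality, convexity and an integration by parts give
$$0\ge\int DL(\nabla_{t,x}N_1)\cdot\nabla_{t,x}(N-N_1)_+\ge\alpha\int_{x=1}(N-N_1)_+\,dt-C\eta^2s^2\ge(c\eta-C\eta^2)s^2.$$
This is false for small $\eta$.

*Step 3: the dense zone is not null.* If $|\mathcal D|=0$, then $X(t,a)=X(0,a)$ during almost every initial dense phase. Differentiating in $a$ as above, we see that $\tau$ is constant, so the phase lasts until $T$. Hence $\rho(t)=\rho_0$ on $\{\rho_0>1/2\}$ for all $t$, which contradicts (A2). ∎

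The sharp bound for lanes requires some regularity of the flux itself. Convexity does not provide it, because $K$ is affine along segments in the dense zone.

**Proposition 3.5.** *The translates of $\bar m$ by $q$ in $x$ satisfy $\|\bar m(\cdot+q)-\bar m\|_{L^1}\le C|q|^{1/15}$ on their common domain. Consequently there is $\gamma>0$ such that the averaged flow satisfies*
$$\int\omega r^2m_x^2\le C\ell^\gamma. \tag{3.7}$$

*Proof.* For $a\in A_0$ with $\zeta_0(a):=\zeta(0,a)>0$, let $t_*(a)$ be the end of the initial dense phase and $V(a)$ its velocity. With $\phi(\zeta)=\zeta/(4+2\zeta)$ we have
$$m=-v(1-\rho_*)+v\phi(\zeta).$$
By Proposition 3.4 the last term equals $V\phi(\zeta_0(1-t/t_*)_+)$ for these labels and vanishes for all others. The same proposition shows that $\zeta$ is convex in $t$.

*Step 1: labels between two dense ones.* Let $\zeta_0>0$ on $[a_1,a_2]$ and $t<\min(t_*(a_1),t_*(a_2))$. The function $\Xi=\int_{a_1}^{a_2}(2-\tau)_+da$ is nonnegative and vanishes at time $0$. Both bounding paths are straight, so $\Xi-\int_{a_1}^{a_2}\zeta\,da$ is affine on $[0,t]$. For $0<t'<t$ we get
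$$\Xi(t)\ge\Xi(t)-\frac t{t'}\Xi(t')=\int_{a_1}^{a_2}\Big[\zeta(t)-\zeta_0-\frac t{t'}\big(\zeta(t')-\zeta_0\big)\Big]da.$$
The integrand is nonnegative by convexity. Fatou's lemma as $t'\to0$ yields
$$\int_{a_1}^{a_2}\zeta_0(t-t_*)_+\,da\le T\,\Xi(t). \tag{3.8}$$

*Step 2: approximation by functions of bounded variation.* For small $0<\nu<s$ we construct $f$ with
$$\|m-f\|_{L^1}\le C(s^{1/2}+\nu^{1/2}s^{-2}),\qquad\int_0^T\mathrm{TV}(f(t))\,dt\le C\nu^{-1}s^{-2}. \tag{3.9}$$
We keep the term $-v(1-\rho_*)$ on $\{\delta>s\}$, where its variation is controlled by $g$. For the other term we discard the times $t<s$ and the labels within $s$ of the ends of $A_0$. As $v\in L^2$, these truncations cost $Cs^{1/2}$.

Divide the remaining part of $A_0$ into intervals $Y$ of length comparable to $\nu$. Put
$$g_Y(t)=\int_Yg\,da,\qquad\Gamma_Y=\frac1s\int_0^Tg_Y\,dt,\qquad\text{so that}\quad\sum_Y\Gamma_Y\le Cs^{-2}.$$
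If $\zeta_0$ vanishes somewhere in $Y$, then $|v\phi(\zeta)|\le C\nu|v|$ on $Y$, and we approximate by zero. We do the same if $t_*\le s$ a.e. in $Y$. Otherwise let $V_Y$ be the mean of $V$ over $Y\cap\{t_*>s\}$. Averaging over $0<t<s$ gives $|V_Y|\le Cs^{-2}$, and $|V-V_Y|\le C\Gamma_Y$ on this set.

Let $\hat t(a)$ be the smaller of the essential suprema of $t_*$ over the parts of $Y$ to the left and to the right of $a$. Then $\hat t\ge t_*$ a.e., and $\hat t$ is first nondecreasing and then nonincreasing. On $Y$ we use the approximation
$$V_Y\,\phi\big(\zeta_0(1-t/\hat t)_+\big),$$
whose variation is at most $C|V_Y|$. This gives the second bound in (3.9).

Let $t>s$, and let $a_1<a_2$ in $Y$ have $t_*>t$. The function $v(2-\tau)_+$ vanishes at $a_1$ and has derivative $O(g)$. Also $|v-V(a_1)|\le Cg_Y$ on $Y$. Hence $|V_Y|(2-\tau)_+\le C(g_Y+\Gamma_Y)$ on $[a_1,a_2]$. Such intervals exhaust $\{\hat t>t\}$. Inserting this in (3.8) and integrating over $t>s$, we obtain
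$$|V_Y|\int_Y\zeta_0\big(\hat t-\max(t_*,s)\big)_+^2\,da\le C\nu\Gamma_Y.$$
The $L^1$ error on $(s,T)\times Y$ is at most
$$C\nu\Gamma_Y+C|V_Y|\int_Y\zeta_0\big(\hat t-\max(t_*,s)\big)_+da.$$
Summation and the Cauchy–Schwarz inequality complete (3.9). The choice $\nu=|q|^{2/3}$, $s=|q|^{2/15}$ proves the first claim.

*Step 3: proof of (3.7).* We restore the bars. Differentiating the kernel gives
$$r^2m_x^2\le C\int_{-1}^1|\bar m(t,x+r\xi)-\bar m(t,x)|^2d\xi.$$
Let $s\gg\ell$. By (3.4), the region $\min(t,\delta)<s$ contributes at most $Cs^{1/6}$ to (3.7). On $\{\delta>s/2\}$ the flux $\bar m$ has norm at most $C/s$ in $L^2_tL^\infty_x$, and it is bounded in $L^\infty_tL^1_x$. The first claim therefore gives
$$\|\bar m(\cdot+q)-\bar m\|^2_{L^2(\delta>s)}\le Cs^{-1}\ell^{1/30}\quad\text{for }|q|\le\ell.$$
In the remaining region $\omega\le s^{-2/3}$ and $\ell s^{2/3}\le r\le\ell$, so it contributes at most $Cs^{-7/3}\ell^{1/30}$. Take $s=\ell^{1/75}$. ∎

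## 4. Construction of Waves and Lanes

### 4.1. Boundary and Initial Conditions

**Lemma 4.1.** *Every admissible flow with $\rho\in L^2(0,T;H^1)$ and $\inf\rho>0$ satisfies $M_\sigma\le I_\sigma(z)$.*

*Proof.* We absorb the pedestrians when they reach a door. Let $j=m+\varepsilon\nabla\rho$ and $\vartheta(s)=\min(s_+,1)$. Schauder's theorem gives a solution of
$$\partial_t\varrho+\nabla\cdot\big(j\,\vartheta(\varrho/\rho)\big)=\varepsilon\Delta\varrho,\qquad\varrho(0)=\rho_0,$$
with $\varrho=0$ on the doors and no flux through the walls. Testing with $\varrho_-$ gives $\varrho\ge0$. Testing the difference of the two equations with $(\varrho-\rho)_+$ gives $\varrho\le\rho$. The new cost density $\varrho|j/\rho|^2(1-\varrho)^{-2}+\alpha\varrho$ is increasing in $\varrho$, so it does not exceed the old one. ∎

**Proposition 4.2.** *If $\rho_0\le1/2$, then $M_\sigma\le M_0+C\varepsilon\Lambda$.*

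*Proof.* It suffices to treat $d=1$. Repeat the averaging of Lemma 3.3 with $r=c\sqrt{\varepsilon\delta}$ on $\{|x|<1-\varepsilon\}$, then dilate and apply (3.1). By Proposition 3.1(a,b) we obtain an admissible flow with $c\varepsilon\le\rho\le\frac12+C\varepsilon$ and
$$\hat I(z)\le M_0+C\varepsilon\Lambda,\qquad\varepsilon^2\int\rho_x^2/\rho\le C\varepsilon\Lambda,\qquad\int_0^Tm(t,\pm1)^2dt\le C.$$
On this range of densities $\hat H\le(1+C\varepsilon)H$. With $S''=1/H$, the cross term in $I_\sigma$ is
$$2\varepsilon\Big[\int S(\rho)\,dx\Big]_{t=0}^{T}+2\varepsilon\int_0^T\big[mS'(\rho)\big]_{x=-1}^{1}dt=O(\varepsilon\Lambda).$$
Now apply Lemma 4.1. ∎

For the rest of this section let $\ell^3=\varepsilon\Lambda$ if $d=1$ and $\ell^3=\varepsilon$ if $d=2$. Let $z$ be the averaged flow. We dilate it, together with $r$ and $\delta$, by a factor $1+O(\ell^2)$, so that it is defined for $|x|<1+\ell^2$. The bounds (3.5)–(3.7) persist, with (3.6) understood on $(-1,1)$.

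**Lemma 4.3.** *Let $\tilde z$ be a flow with $\tilde\rho\in L^2(0,T;H^1)$ and*
$$\int_Q\tilde K+\alpha\tilde\rho\le M_0+C\ell^2,\qquad\tilde K:=\frac{|\tilde m+\varepsilon\nabla\tilde\rho|^2}{H(\tilde\rho)+\ell^4}. \tag{4.1}$$
*Suppose that at $t=0$ we have $\tilde\rho\ge c$, $\varepsilon|\nabla\tilde\rho|\le C(\tilde h+\ell^2)$ and $\tilde\rho-\rho=\nabla\cdot W$, where $|W|\le C\ell^3$ and $W$ is tangent to the walls. Then $M_\sigma\le M_0+C\ell^2$.*

*Proof.* Delay $\tilde z$ by $\ell^2$. For $t<\ell^2$ use the density $\mu\rho(0)+(1-\mu)\tilde\rho(0)$ and the flux $\mu'W$, where $\mu=(1-t/\ell^2)^2$. Since $|\mu'W|\le C\ell\sqrt\mu\le C(\mu+\ell^2)$, the integrand of (4.1) is bounded during this time. So (4.1) persists, and the initial density is now $\rho(0)$.

Apply (3.1) with $s'$ a large multiple of $\ell^2$. Then $H(\rho')\ge(1-s')^3(H(\tilde\rho)+\ell^4)$. The control flux $j$ gains the term $\varepsilon\nabla(\rho_0-(1-s')\rho(0))$. By (3.6), its $L^2$ norm with weight $1/H(\rho')$ is at most $C\varepsilon/\ell\le C\ell^2$. Lemma 4.1 concludes the proof. ∎

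The local size of both patterns will be
$$b=\max\big(\ell^3,\ c_0\ell\min(t,\delta)^{2/3}\big)\le c_0r,$$
with $c_0$ small and fixed. Note that $|b_x|\le C\ell^{1/3}$. Put $\Theta=b|p_x|+|b_t|+|p||b_x|$ on $\{\rho\ge1/4\}$, and $\Theta=0$ elsewhere. By (3.5),
$$\int\Theta^2\le C\ell^2,\qquad\int\frac{1+K(z)}b\le\frac C\ell. \tag{4.2}$$

### 4.2. Stop-and-Go Waves

**Proposition 4.4.** *If $d=1$, then $M_\sigma\le M_0+C(\varepsilon\Lambda)^{2/3}$.*

*Proof.* Let $X,\tau,\zeta$ now refer to the averaged flow. We compress the vacancies to density $1/2$ in the dense region, which opens jams between them.

*Sharp fronts.* The functions $\theta_n=(1-|n+\log_2b|)_+$ form a partition of unity. For a dyadic interval $Y$ of labels, of length $2^{-n}$, let $R_Y(t,\cdot)$ vanish outside $Y$, have mean zero, and satisfy $\partial_aR_Y=-\theta_n\zeta$ in $Y$. Its jumps at both endpoints are nonnegative. Set
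$$R=\sum_YR_Y,\qquad X^\sharp=X+R.$$
Then $X^\sharp$ has slope $\min(\tau,2)$ and finitely many upward jumps. Let $h^\sharp$ and $-m^\sharp$ be the images of $da$ and $X^\sharp_t\,da$ under $X^\sharp$. This is a flow. It has $\rho^\sharp=\rho_*$ at corresponding labels, and $z^\sharp=(1,0)$ in the gaps.

At each time we omit the intervals $Y$ that are not contained in the range of labels. Since $b\ll\ell^2$ near the ends, this has no effect on $\{|x|\le1+2\ell^3\}$. For the same reason the mass in $(-1,1)$ changes by $O(\ell^2)$.

Call $Y$ *active* at time $t$ if $R_Y\ne0$, and let $Y^*$ be a large fixed dilate of $Y$. If $Y$ is active, then $b\asymp|Y|$ on $Y^*$. By (3.5) we also have $\rho\ge1/4$ there, provided $c_0$ is small. These sets $Y^*$ have bounded overlap. From $\tau_t=v_a$, and $v=-p/4$ on $\{\zeta>0\}$, we get
$$|R|\le Cb,\qquad|\partial_tR_Y|+\operatorname{osc}_Yp\le C\langle\Theta\rangle_Y.$$
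In labels, $K\,dx=v^2da/(\rho_*(1-\rho_*))$. Consequently
$$\int K(z^\sharp)\,dx\le\int K(z)\,dx-2\int pR_t\,da+C\int R_t^2\,da\le\int\big(K(z)+C\Theta^2\big)dx,$$
because each $\partial_tR_Y$ has mean zero.

*Smoothing.* Let $\tilde z=\varkappa*z^\sharp$, where the probability density $\varkappa(x)$ is proportional to $(e^{-|x|/\varepsilon}-\varepsilon^2)_+$. It is supported in $[-2\ell^3,2\ell^3]$, and $\varepsilon|\tilde h_x|\le\tilde h+C\varepsilon$. We distinguish three positions of the averaging window.

- If it lies inside a gap, then $\tilde K=0$.
- If it meets no gap, all densities in it are at most $1/2$, where $H=\hat H$. Jensen's inequality and (3.5) give $\tilde K\le\varkappa*K(z^\sharp)+C\frac\varepsilon b(1+\varkappa*K(z^\sharp))$.
- If it contains an end of a gap, its labels lie in $Y^*$ for an active $Y$. Then $\tilde\rho\ge1/4$ and $|\tilde m|\le\tilde h\sup|v+R_t|$, the supremum being over these labels. Hence $\tilde K\le C\langle1+K(z)+\Theta^2\rangle_{Y^*}$. These points have measure at most $C\ell^3$ for each $Y$.

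Altogether,
$$\int\tilde K\le\int K(z)+C\int\Theta^2+C\ell^3\int\frac{1+K(z)}b.$$
By (4.2) this gives (4.1). At $t=0$ we have $b=\ell^3$, so vacancies have been displaced by $O(\ell^3)$. Thus Lemma 4.3 applies. ∎

### 4.3. Lanes

**Proposition 4.5.** *If $d=2$, then $M_\sigma\le M_0+C\varepsilon^{2/3}$.*

*Proof. Sharp fronts.* Let $\lambda=\min(2h,1)\ge c$, and write $b=2^{-n-\vartheta}$ with $n\in\mathbb N$ and $0\le\vartheta<1$. For each $(t,x)$ the lanes are the even, $2^{-n}$-periodic extension in $y$ of the interval
$$[y_0,\ y_0+2^{-n-1}\lambda],\qquad y_0=2^{-n-2}(1-\lambda)(2-\vartheta).$$
As $\vartheta$ goes from $0$ to $1$ each lane splits in two, and the configurations match when $n$ changes. We call the endpoints of these intervals *edges*.

Outside the lanes put $h^\sharp=0$ and $m^\sharp=0$. Inside put
$$h^\sharp=h/\lambda,\qquad m^\sharp=-h^\sharp\,(v,w),$$
where $w$ is affine in $y$ on each interval and equals $(\partial_t+v\partial_x)y_i$ at its edges $y_i$. Thus each vacancy keeps its relative position in its interval, and $z^\sharp$ is a flow. By symmetry there is no flux through the walls. Where $\lambda=1$ it equals $z$.

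Where $\lambda<1$ we have $h^\sharp=1/2$ in the lanes and $\lambda_t+v\lambda_x=-\lambda v_x$. Hence
$$|w|\le C\Theta,\qquad|\partial_xy_i|\le C,\qquad|\partial_ty_i|\le CZ,\quad Z:=b|m_x|+|b_t|.$$

*Smoothing.* We smooth the density but not the longitudinal flux. For $s\ge0$ put
$$\varphi(s)=(1+s)^{1/3}-1,\qquad\Phi(s)=\tfrac12e^{-\varphi(s/\varepsilon)}.$$
Let $\varkappa(y)=-\Phi'(|y|)$ and $\Gamma(y)=-\operatorname{sgn}(y)\Phi(|y|)$. Then $\Gamma'$ is $\varkappa$ minus the Dirac mass. With convolutions in $y$, we therefore obtain a flow of the same mass by setting
$$\tilde h=\varkappa*h^\sharp,\qquad\tilde m=m^\sharp+(0,\ \Gamma*\partial_th^\sharp).$$
Almost everywhere on $\{\lambda=1\}$ it equals $z$, and $\tilde K\le K(z)+C\frac\varepsilon b(1+K(z))$ there.

Let $\lambda<1$, and let $s\le b$ be the distance from $y$ to the nearest edge. There are at most four edges per period, and the lanes have width at least $cb$. Since $b\ge\varepsilon$ and $\varphi$ is concave,
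$$\Phi(s+qb)\le\Phi(s)\exp\big(1-(1+q/2)^{1/3}\big)\qquad\text{for all }q\ge0.$$
It follows that $\sum_i\Phi(|y-y_i|)\le C\Phi(s)$, and hence
$$\varepsilon|\nabla\tilde h|\le C\varphi'(s/\varepsilon)\Phi(s),\qquad|\tilde m-m^\sharp|\le CZ\Phi(s).$$
It also follows that $\tilde h\ge c\Phi(s)$ outside the lanes. Inside them, $\max(c,\frac12-\Phi(s))\le\tilde h\le\frac12$. Since $H(1/2)=1/8$, we get
$$\tilde K\le\begin{cases}2v^2+Cw^2+C(1+v^2+Z^2)\Phi(s)&\text{in the lanes},\\[2pt] C\varphi'(s/\varepsilon)^2+CZ^2\min\big(1,\Phi(s)^2/\ell^4\big)&\text{outside}.\end{cases}$$
We have $2\lambda v^2=K(z)$ and $\varphi'\in L^2(0,\infty)$. The minimum has integral at most $C\varepsilon\Lambda^3$ in $s$. Therefore
$$\int_0^1\tilde K\,dy\le K(z)+C\Theta^2+\frac{C\varepsilon}b\big(1+K(z)+\Lambda^3Z^2\big).$$
A direct computation gives $\int b_t^2/b\le C$, and (3.7) gives $\int bm_x^2\le C\ell^{\gamma-1}$. The term containing $Z$ thus contributes $o(\ell^2)$, and (4.2) yields (4.1).

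At $t=0$ we have $b=\varepsilon$, so $\tilde h\ge c$ and $\varepsilon|\nabla\tilde h|\le C$. Lemma 4.3 applies with $W=(0,-\Gamma*h^\sharp)$. ∎

## 5. Analysis of the Viscous Model

### 5.1. Estimates for Almost Minimizers

Let $z$ be a competitor for $M_\sigma$. Define $S$ by $S''=1/(H+\varepsilon)$ and $S(0)=S'(0)=0$. We test the equation with $S'(\rho)$, which vanishes on the doors, and obtain
$$\int_Q\frac{m\cdot\nabla\rho}{H+\varepsilon}=\int_\Omega S(\rho(T))-S(\rho_0)\ge-C\Lambda.$$
The flow $z'=(1-s)z+s(\rho_0,0)$ with $s=C\varepsilon$ satisfies $\hat H(\rho')\ge(1-s)(\hat H(\rho)+\varepsilon)$. Replacing $H$ by $H+\varepsilon$ in $I_\sigma$ and expanding the square, we find
$$I_\sigma(z)\ge\hat I(z')+\int_Q\mathcal E-C\varepsilon\Lambda,\qquad\mathcal E:=\frac{|m|^2(\hat H-H)}{(H+\varepsilon)(\hat H+\varepsilon)}+\frac{\varepsilon^2|\nabla\rho|^2}{H+\varepsilon}. \tag{5.1}$$

We now consider competitors $z=z_\sigma$ and lengths $\ell=\ell_\sigma$ such that
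$$I_\sigma(z)\le M_0+C\ell^2,\qquad\ell^2\ge\varepsilon\Lambda,\qquad\theta:=\ell^3/\varepsilon\le C\Lambda. \tag{5.2}$$
We regard $\mathcal D$ and $\mathcal O$ as subsets of $Q$ in both dimensions.

**Lemma 5.1.** *Assume (5.2), and let $e=m+h\bar ve_1$. There is a field $W$ with $h-\bar h=\nabla\cdot W$ in $\mathcal O$ and*
$$\int_Q\Big(\mathcal E+|e|^2+\bar v^2|\rho_*-\bar\rho_*|^2+1_{\mathcal O}|W|^2\Big)\le C\ell^2. \tag{5.3}$$

*Proof.* The first three terms are bounded by (5.1) and by Lemma 3.2 applied to $z'$, since $|z-z'|\le C\varepsilon(1+|m|)$. Next,
$$\partial_t(h-\bar h)+\partial_x\big((h-\bar h)\bar v\big)=\nabla\cdot e,\qquad (h-\bar h)(0)=0.$$
Let $u,X$ be as in Section 3.3. Test with $\psi(u(t,x),y)$, where $\psi$ is supported in a compact set of labels in $A_0$. Since $u_t+\bar vu_x=0$, we obtain $h-\bar h=\nabla\cdot W$ with components
$$W^x=\int_0^te^x\,dt',\qquad W^y=\bar h(t,x)\int_0^t\frac{e^y}{\bar h}\,dt'.$$
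The integrals are taken along $(t',X(t',u(t,x)),y)$. As $c\le\bar h\le1$, we have $\|W\|_{L^2}\le C\|e\|_{L^2}$. ∎

**Lemma 5.2.** *Assume (A2) and (5.2), and let $0<\eta<|\mathcal D|$. There are a compact set $\mathcal C\subset\mathcal D$, on which $\bar z$ is continuous, and sets $\mathcal D_\sigma\subset\mathcal C$ with $|\mathcal D\setminus\mathcal D_\sigma|\le\eta$, such that the following holds.*

*Let $\sigma\to0$ and $\mathcal D_\sigma\ni P_\sigma\to P$. Put $v_\sigma=\bar v(P_\sigma)$, and denote $z(P_\sigma+\ell\,\cdot)$ again by $z$. Then, in $L^1$ of any fixed ball of $\mathbb R^{1+d}$,*
$$m+hv_\sigma e_1\to0,\qquad\operatorname{dist}(h,\{0,\tfrac12\})\to0. \tag{5.4}$$
*In the same norm, uniformly for bounded $s\in\mathbb R$ and $q\in\mathbb R^d$,*
$$\|h(\cdot+(0,q))-h\|\le C\theta|q|+o(1), \tag{5.5}$$
$$\|h(\cdot+(s,sv_\sigma e_1))-h\|=o(1), \tag{5.6}$$
$$\|h(\cdot+(s,0))-h\|\le C\theta|s|/\Lambda+o(1). \tag{5.7}$$
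*The constants may depend on $\eta$ and on the ball. Every $L^1_{loc}$ limit $h_\infty$ satisfies $h_\infty(R\,\cdot)\overset*\rightharpoonup\bar h(P)$ as $R\to\infty$. In particular, it is not constant.*

*Proof.* By the theorems of Lusin and Egorov we can choose a compact $\mathcal C\subset\mathcal D\cap\mathcal O$ with $|\mathcal D\setminus\mathcal C|\le\eta/2$, on which $\bar z$ is continuous and whose points are uniformly Lebesgue points of $\bar\rho$. By Lemma 3.3, the maximal function theorem and Poincaré's inequality, we may also require that
$$\langle|f-f(P)|^2\rangle_{B_s(P)}\le Cs^2\qquad\text{for }f=\bar v\text{ and }f=\bar v(\bar\rho_*-\tfrac12),$$
for all $P\in\mathcal C$ and small $s$. On $\mathcal C$ we have $c\le|\bar v|\le C$ and $\bar\rho_*=1/2$. We obtain $\mathcal D_\sigma$ by removing the points where the maximal function of the integrand in (5.3) exceeds a large multiple of $\ell^2/\eta$.

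In the rescaled variables this gives, on each fixed ball,
$$\|m+hv_\sigma e_1\|_{L^2}+\|\rho_*-\tfrac12\|_{L^2}\le C\ell.$$
For $\varepsilon\le h\le1/2$ we have $\mathcal E\ge c|m|^2(\rho-\frac12)^2$. Hence $\|\operatorname{dist}(h,\{0,\frac12\})\|_{L^2}\le C\ell$, and (5.4) follows.

On the part $F$ of the ball where $\varepsilon^{1/8}\le h\le1/4$, we have $H+\varepsilon\le2h^2$ and $\hat H-H\ge c(\hat H+\varepsilon)$. The bound on $\mathcal E$ therefore gives
$$\|m/h\|_{L^2(F)}\le C\ell,\qquad\|\nabla h/h\|_{L^2(F)}\le C\ell^2/\varepsilon. \tag{5.8}$$

Let $\chi_1$ be smooth, equal to $0$ for $h\le1/8$ and to $1/2$ for $h\ge1/4$. The set $\{1/8\le h\le1/4\}$ has measure $O(\ell^2)$ in the ball. So (5.8) gives $\|\nabla\chi_1(h)\|_{L^1}\le C\theta$, while $\|h-\chi_1(h)\|_{L^1}\le C\ell$. This proves (5.5).

By (5.5), mollifying in space at scale $\sqrt\ell$ changes $h$ by $o(1)$ in $L^1$. After this mollification the right-hand side of
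$$\partial_th+v_\sigma\partial_xh=\nabla\cdot(m+hv_\sigma e_1)$$
is $O(\sqrt\ell)$ in $L^2$. This proves (5.6).

Let $\chi_2$ increase from $0$ at $h=\varepsilon^{1/8}$ to $1/2$ at $h=1/4$, and be constant outside this range. Taking it to be a smooth function of $\log h/\Lambda$, we can arrange $h|\chi_2'|+h^2|\chi_2''|\le C/\Lambda$. Then
$$\|h-\chi_2(h)\|_{L^1}\le C(\varepsilon^{1/8}+\varepsilon^{-1/8}\ell)\to0,$$
and
$$\partial_t\chi_2(h)=\nabla\cdot(\chi_2'(h)m)-\chi_2''(h)\,m\cdot\nabla h.$$
By (5.8), $\chi_2'(h)m$ is $O(\ell)$ in $L^2$, and the last term is $O(\theta/\Lambda)$ in $L^1$. The same mollification proves (5.7).

Finally, a weak limit $W_\infty$ of the rescaled fields $W/\ell$ satisfies $h_\infty-\bar h(P)=\nabla\cdot W_\infty$. The maximal function bound gives $\langle|W_\infty|^2\rangle_{B_R}\le C$ uniformly in $R$. This implies the convergence of $h_\infty(R\,\cdot)$. Since $h_\infty\in\{0,\frac12\}$ a.e. and $0<\bar h(P)<\frac12$, the limit is not constant. ∎

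### 5.2. Scaling Laws and Pattern Formation

**Theorem 5.3 (Scaling laws).** *Consider the corridor problem of Definition 2.1 under (A1), with $\sigma$ small.*

*(i) If $\rho_0\le1/2$, then $|M_\sigma-M_0|\le C\sigma^2|\log\sigma|$ for $d=1,2$.*

*(ii) If (A2) holds and $d=1$, then*
$$c\,(\sigma^2|\log\sigma|)^{2/3}\le M_\sigma-M_0\le C(\sigma^2|\log\sigma|)^{2/3}.$$

*(iii) If (A2) holds and $d=2$, then*
$$c\,\sigma^{4/3}\le M_\sigma-M_0\le C\sigma^{4/3}.$$

*The upper bounds in (ii) and (iii), and the convergence $M_\sigma\to M_0$, need only (A1).*

*Proof.* The upper bounds are Propositions 4.2, 4.4 and 4.5. By (5.1) we always have $M_\sigma\ge M_0-C\varepsilon\Lambda$.

For the remaining lower bounds take minimizers, and put $\ell^2=\max(M_\sigma-M_0,\varepsilon\Lambda)$. Then (5.2) holds. If (iii) fails, then $\theta\to0$ along a sequence, and we use (5.5) and (5.7). If (ii) fails, then $\theta/\Lambda\to0$ along a sequence, and we use (5.6), (5.7) and $|v_\sigma|\ge c$. In both cases all bounded space-time translations change the rescaled $h$ by $o(1)$. A subsequence then converges in $L^1_{loc}$ to a constant, contrary to Lemma 5.2. ∎

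**Theorem 5.4 (Waves and lanes).** *Assume (A1) and (A2), so that the dense zone $\mathcal D$ has positive measure. Let $z_\sigma$ be any minimizers in Definition 2.1. Put $\ell=(\sigma^2|\log\sigma|)^{1/3}$ if $d=1$ and $\ell=\sigma^{2/3}$ if $d=2$.*

*For every $\eta>0$ and small $\sigma$ there are sets $\mathcal D_\sigma\subset\mathcal D$ with $|\mathcal D\setminus\mathcal D_\sigma|\le\eta$ and the following property. If $\sigma\to0$ and $P_\sigma\in\mathcal D_\sigma$, then along a subsequence $P_\sigma\to P\in\mathcal D$ and*
$$z_\sigma(P_\sigma+\ell\,\cdot)\to\big(\rho_\infty,\ U(1-\rho_\infty)e_1\big)\quad\text{in }L^1_{loc}(\mathbb R^{1+d}),\qquad U=\frac{\bar m(P)}{1-\bar\rho(P)}\ne0.$$
*The limit has the form*
$$\rho_\infty=f(x+Ut)\quad\text{if }d=1,\qquad\qquad\rho_\infty=f(y)\quad\text{if }d=2.$$
*Here $f\in BV_{loc}(\mathbb R)$ takes exactly the two values $1/2$ and $1$, and $\lim_{R\to\infty}\langle f\rangle_{(-R,R)}=\bar\rho(P)$.*

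*Proof.* By Theorem 5.3, (5.2) holds, and we take the sets of Lemma 5.2.

If $d=1$, then $\theta/\Lambda$ is bounded. By (5.6), (5.7) and the Kolmogorov–Riesz theorem, the rescaled densities are compact in $L^1_{loc}$, and their limits are locally of bounded variation. By (5.6) a limit depends only on $x-\bar v(P)t=x+Ut$.

If $d=2$, then $\theta$ is bounded. Compactness and bounded variation follow from (5.5) and (5.7). Since $\theta/\Lambda\to0$, a limit is independent of $t$ by (5.7). It is then independent of $x$ by (5.6).

The values of $f$, its mean and the limiting flux are given by (5.4) and the last part of Lemma 5.2. ∎

Thus in the limit the pedestrians either stand in a jam or walk with velocity $U$ at density $1/2$. In one dimension the jams travel backward exactly as fast as the walkers advance.

**Corollary 5.5 (Symmetry breaking).** *Let $d=2$, assume (A1) and (A2), and let $\sigma$ be small. Then no minimizer in Definition 2.1 has a density independent of $y$, and the minimizer is not unique.*

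*Proof.* If $\rho$ is independent of $y$, averaging the longitudinal flux in $y$ gives a one-dimensional competitor of no greater cost. By Theorem 5.3(ii) and (iii), this cost exceeds the two-dimensional minimum.

Suppose the minimizer is unique. Then it is symmetric about $y=1/2$. Its extension by reflection is symmetric about every multiple of $1/2$, so its translate by $1/2$ is again a minimizer. By uniqueness it is $1/2$-periodic, and hence symmetric about every multiple of $1/4$. Iterating, we find that it is independent of $y$, a contradiction. ∎

**Remark 5.6.** These results apply to every constant $\rho_0\in(1/2,1)$, for all $\alpha,T>0$. This includes $\rho_0\in(1/2,2/3)$, where $H$ is still strictly concave.

## Conclusion

In a corridor with absorbing doors and data as in (A1), half the maximal density is a threshold for the fast exit problem with the Hughes mobility. Above it, under (A2), optimality alone produces stop-and-go waves in one dimension and lanes in two. Lanes are selected because their excess cost is smaller by the factor $|\log\sigma|^{2/3}$.

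Several questions remain open. We have not treated a finite exit rate $\beta$, initial data that are rough or touch $0$ or $1$, or general rooms, where lanes may have to move. Our results concern minimizers, and not all solutions of the optimality system. We also do not know whether the rescaled excess cost converges, or whether the profile $f$ is periodic.
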